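# Winning Tickets Cannot Be Drawn Early: An Exponential Separation between Pruning at Initialisation and Pruning after Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnitude pruning after training finds sparse subnetworks that train to full accuracy from their original initialisation. Pruning at Initialisation (PaI) tries to find such subnetworks without dense training. It has been unclear whether its limited success is due to the saliency scores in use or to pruning early. We prove that better scores cannot close the gap in general. We construct a noiseless task on which mini-batch SGD trains a ReLU network with $N$ weights to zero loss in $T+1$ steps. Magnitude pruning then yields a winning ticket with $\mathrm{polylog}(N)$ weights, and this ticket fails when reinitialised. In contrast, any pruner that uses $R$ rounds of finite-precision large-batch statistics must keep $N/\mathrm{polylog}(N)$ weights or incur error $\frac12(1-R/T)-o(1)$, however the subnetwork is trained. Pruning by magnitude after $R+1$ steps attains this error, so the dependence on pruning time is sharp. For SNIP, GraSP and all other functions of the loss derivatives at initialisation, the lower bound also holds in exact arithmetic at every polynomial batch size. A second example, with uniform inputs and ordinary online SGD, shows that PaI can fail at every constant density while a ticket of constant size wins.

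## 1 Introduction

The Lottery Ticket Hypothesis (Frankle & Carbin, 2019) asserts that a dense network contains a small subnetwork that can be trained in isolation to the same accuracy. The usual way to find it is to train the dense network, keep its largest weights, and rewind them to their initial values. PaI methods such as SNIP (Lee et al., 2019), GraSP (Wang et al., 2020) and SynFlow (Tanaka et al., 2020) aim to skip the dense training.

Frankle et al. (2021) found that these methods stay below magnitude pruning after training, and that several of them improve when applied later in training. They asked whether there are broader limits on pruning at initialisation. Theory has since pointed in both directions. Pham et al. (2026) derived graphon limits of PaI masks, and showed that the pruned networks are universal approximators when the target depends on the coordinates favoured by the saliency scores. Kumar et al. (2024) proposed an information-theoretic barrier, under the hypothesis that early masks carry little information about the data.

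To settle the question negatively, one needs a task with two properties. Training followed by magnitude pruning must find a small winning ticket, and a broad class of early pruning algorithms, including ones not yet invented, must fail. In this paper we construct such tasks. The obstruction is sequential: the relevance of some connections becomes visible only after others have been learned. Our main contributions are:

- **An exponential separation.** For a ReLU network with both layers trained at a constant step size, magnitude pruning finds a ticket with $O(\log^8N)$ weights (Theorem 4.3). PaI needs $\Omega(N/\log^6N)$ weights to gain a constant advantage over guessing (Corollary 5.4).
- **A sharp law for the time of pruning.** We determine the best error attainable at high sparsity as a function of the number of rounds of access to the data. Training and pruning by magnitude is optimal up to one step (Theorem 5.1). The bound extends to dynamic sparse training (Corollary 5.3).
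- **Failure at every constant density.** With i.i.d. inputs and finitely many active coordinates, removing 1% of the weights at initialisation can reduce accuracy to chance, although all but constantly many can be removed after training (Theorem 6.2).

## 2 Related works

**Theory of lottery tickets and PaI.** Strong lottery ticket theorems show that good subnetworks exist (Malach et al., 2020), and Gadhikar et al. (2023) prove expressivity guarantees for random masks. Elesedy et al. (2020) and Bar & Giryes (2023) analyse magnitude pruning and PaI in linear models. Pham et al. (2025; 2026) describe the large-width limits of PaI masks. These works do not bound what an arbitrary early pruner can achieve.

**Barriers to early pruning.** The closest work is by Kumar et al. (2024). They extend the law of robustness by adding the mutual information between mask and data to the parameter count. That this information is larger after training is supported there by experiments. A mask keeping $s$ of $N$ weights has entropy at most $s\log(eN/s)$, so this mechanism accounts for at most a logarithmic gap in effective parameter count. Our gap is exponential, and both sides of it are proved.

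**Statistical queries and adaptivity.** Our model of pruners is a version of the statistical query model (Kearns, 1998), in which parities are hard to detect (Blum et al., 1994). Hiding one secret behind another appears in the masked parities of Kasiviswanathan et al. (2011), and chains that advance by one link per round go back to Nemirovski (1994). Dagan & Feldman (2020) prove one-round lower bounds for linear classifiers. Our comparison with an idealised run follows Abbe & Sandon (2020). Section 6 builds on staircase functions (Abbe et al., 2021a; 2023) and on Joshi et al. (2024).

**Learning parities by gradient descent.** A ReLU gate with weights $\pm1$ is a majority function, and therefore correlates with parities. This fact is used by Barak et al. (2022) and Abbe et al. (2024). Mixtures of parity subtasks were studied by Michaud et al. (2023). In our construction, the gradient step that fits one subtask also creates the $\pm1$ weights needed for the next, and this can be repeated any number of times.

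## 3 Preliminaries and settings

### 3.1 Preliminaries

**Networks and masks.** We consider
$$f(x)=\sum_{j=1}^n a_j\,\sigma(h_j),\qquad h_j=\sum_{i=1}^d M_{ij}\theta_{ij}x_i ,\qquad M\in\{0,1\}^{d\times n}.$$
As in Pham et al. (2026), the mask acts on the $N=dn$ first-layer weights. A task is a law $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$. The error of $f$ is $\mathbb P(\operatorname{sgn}f(x)\ne y)$, with $\operatorname{sgn}0=1$. *Magnitude pruning to $s$ weights* keeps the $s$ largest $|\theta_{ij}|$.

Let $I(M)$ be the set of inputs with at least one retained weight, and define
$$\mathrm{err}^*(M)=\min_F\ \mathbb P\big(F(x_{I(M)})\ne y\big).$$
Our lower bounds concern $\mathrm{err}^*$. They therefore hold for every way of training the subnetwork, and for every architecture above the first layer.

**Fourier analysis.** For $\psi$ on a hypercube, let $\hat\psi(U)=\mathbb E[\psi(z)\prod_{i\in U}z_i]$. If $|\psi|\le1$ and $U$ is uniform over a family of $m$ sets, Parseval's identity gives
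$$\mathbb E\,\hat\psi(U)^2\le 1/m. \tag{1}$$

For $k\equiv3\pmod 4$, $z\in\{\pm1\}^{\mathbb Z_k}$ and $l\in\mathbb Z_k$, let $\chi_l(z)=\prod_{m\ne l,l+1}z_m$. The Fourier expansion of majority (O'Donnell, 2014, Theorem 5.19) gives
$$\mathbb E\Big[\chi_l(z)\,\mathbf 1\Big\{\sum_m z_m>0\Big\}\Big]=\frac\mu2,\qquad \mu:=\frac{2^{1-k}}{k-2}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k^3}}. \tag{2}$$

### 3.2 Pruning algorithms

The task depends on a random secret $S$. A pruner knows the family of tasks, the law of $S$ and the initial weights, which are independent of $S$. Its computation is unrestricted.

**Definition 3.1 (Local pruner).** A local pruner computes its mask from the exact empirical loss on a batch of $B$ examples, restricted to an arbitrarily small neighbourhood of the initial parameters.

Such a pruner may use derivatives of all orders. SNIP and GraSP are local pruners. So are SynFlow, Magnitude and Random pruning, which ignore the data.

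**Definition 3.2 (Statistical pruner).** An $R$-round statistical pruner chooses in each round a prescribed number of functions $\phi(x,y)\in[-1,1]$, depending on the earlier answers. For each one, it receives the average over a batch of $B$ i.i.d. examples plus independent $\mathcal N(0,\tau^2)$ noise. The batches are fixed in advance and may be reused between rounds. If there are $Q$ queries in total, its *budget* is $Q/\tau^2$.

The noise models finite precision. One round can return rescaled gradients and Hessians at many parameter values. Thus $R$ rounds cover $R$ iterations of SNIP, or $R$ steps of dense training followed by any pruning rule. Our bounds apply when the budget is small compared with $B$. Some such restriction is necessary, because sufficiently precise averages can encode individual examples (Abbe et al., 2021b), and the pruner could then run the dense training internally.

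Write $\mathcal D\phi=\mathbb E_{\mathcal D}\phi$. The next lemma is our tool for statistical pruners.

**Lemma 3.3 (Gradual disclosure).** *Let $S_0,\dots,S_R$ be functions of $S$, with $S_0$ constant and $S_{r-1}$ a function of $S_r$. Let $\mathcal D_r$ be a task determined by $S_r$. Suppose that for all $1\le r\le R$ and every fixed $\phi$ with $|\phi|\le1$,*
$$\mathbb E\big[(\mathcal D\phi-\mathcal D_r\phi)^2\mid S_{r-1}\big]\le\beta .$$
*Define the idealised run by replacing the batch averages in round $r$ by $\mathcal D_r\phi$. Then the joint laws of $S$ and the pruner's transcript in the real and idealised runs are within total variation distance*
$$\Delta=\frac1{2\tau}\sqrt{Q\,(\beta+1/B)} .$$
*This remains true if the pruner is told $S_r$ after round $r$.*

In the idealised run, the mask depends on $S$ only through $S_R$.

## 4 Winning tickets for a chain of parities

### 4.1 The parity chain

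**Assumption 4.1 (Size).** Let $k\ge7$ with $k\equiv3\pmod4$, $T\ge1$ and $q\ge4$. The width satisfies $n\ge C_0k^5(k+\log T)$, where $C_0$ is a large absolute constant.

Put
$$K=k(T+1),\qquad d=kTq+3k+1,\qquad \Lambda=n^2K\log d,\qquad L=2d\Lambda^2 .$$
The input coordinates are an *anchor* $\circ$, *seeds* $u_l$, *relays* $v_l^+,v_l^-$, and *pools* $P_{t,l}$ of $q$ coordinates each. Here $l\in\mathbb Z_k$ and $1\le t\le T$. The secret consists of one coordinate $i_{t,l}$ from each pool, chosen uniformly and independently. We call $t$ its *level*.

To generate an example, draw a vector $Z$ of independent uniform signs. It has one entry $z_{0,l}$ for each $l$ and one entry $Z_i$ for each pool coordinate. Write $z_{t,l}=Z_{i_{t,l}}$ for $t\ge1$, and $z_t=(z_{t,l})_l$. With $e_i$ the standard basis, set
$$X_{0,l}=z_{0,l}\,(e_{v_l^+}-e_{v_l^-}),\qquad X_{t,l}=\sum_{i\in P_{t,l}}Z_ie_i\quad(t\ge1).$$

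Now draw a *type* $(t,l)$ uniformly from $\{0,\dots,T\}\times\mathbb Z_k$. We call $t$ its *stage*.

- If $t\ge1$, set
$$x=Le_\circ+\sum_{m\in\mathbb Z_k}X_{t-1,m}+\tfrac12X_{t,l},\qquad y=z_{t,l}\,\chi_l(z_{t-1}).$$
- If $t=0$, draw a uniform sign $y$ and set
$$x=y\Big(Le_{u_l}+\frac\mu2\,e_{v_l^{y}}+\frac{\mu}{2k\Lambda L}\,e_\circ\Big).$$

In both cases the label is a deterministic function of $x$.

### 4.2 Training and magnitude pruning

**Assumption 4.2 (Training).** The activation is ReLU and the loss is $(1-yf)_+$. The initial weights $a_j\sim\mathcal N(0,1)$ and $\theta_{ij}\sim\mathcal N(0,\kappa^2)$ are independent, with any $0<\kappa\le L^{-2}\Lambda^{-8}$. Both layers are trained simultaneously by SGD on fresh batches of size at least $L^4\Lambda^{19}$. The step size is a constant $\eta$ with $80\le\eta\mu^2n/K\le200$.

**Theorem 4.3 (Magnitude pruning finds a winning ticket).** *Under Assumptions 4.1 and 4.2, for every secret, the following hold with probability $1-O(1/n)$.*

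*(i) After $T+1$ steps the dense network satisfies $yf(x)\ge2$ on the support of $\mathcal D$. Its loss is zero and SGD has stopped moving.*

*(ii) For each $0\le R\le T$, magnitude pruning to $n(k(R+2)+1)$ weights after $R+1$ steps gives error $\frac{T-R}{2(T+1)}$, without retraining.*

*(iii) Let $M^\star$ be the mask obtained for $R=T$. Rewound to its initial weights and trained in isolation, this subnetwork reaches zero loss in $T+1$ steps.*

*Moreover, the following holds with probability $1-O(1/n)-nk^22^{-k}$.*

*(iv) Trained from an independent initialisation, the same subnetwork has error at least $\frac{T-1}{2(T+1)}\big(1-\frac1{\sqrt{k-1}}\big)$ after every step $r\le\Lambda$.*

**Remark 4.4.** The first step copies the signs of each neuron's initial seed weights onto its relays. Each later step uses the weights on one level to write weights on the next. The final mask records which relays each neuron used, which is why reinitialisation destroys the ticket. Only the signs of the initial seed weights need to be preserved, in line with the observations of Zhou et al. (2019). The proof tolerates inverse-polynomial errors in the gradients, so $M^\star$ can also be found within Definition 3.2, in $T+1$ rounds and with polynomial budget.

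## 5 Winning tickets cannot be drawn early

In this section $\mathcal D$ is the parity chain and
$$\Delta=\frac1{2\tau}\sqrt{Q\,(q^{1-k}+1/B)} .$$
Expectations are over the secret, the data and the pruner's randomness.

**Theorem 5.1 (Time, sparsity and accuracy).** *Every $R$-round statistical pruner with $R\le T$ that keeps at most $s$ weights satisfies*
$$\mathbb E\,\mathrm{err}^*(M)\ \ge\ \frac12\Big(\frac{T-R}{T+1}-\frac sd-\Delta\Big).$$

By Theorem 4.3(ii), the leading term is attained by training for $R+1$ steps and pruning by magnitude. At high sparsity, no choice of statistics saves more than one step of dense training.

For local pruners, neither noise nor large batches are needed.

**Theorem 5.2 (Exact derivatives at initialisation).** *Take the loss and initialisation of Assumption 4.2. For every batch size $B\ge1$, every local pruner that keeps at most $s$ weights satisfies*
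$$\mathbb E\,\mathrm{err}^*(M)\ \ge\ \frac12\Big(\frac{T}{T+1}-\frac sd-\sqrt{\frac{\log(B+1)}{2K}}\Big)-O(1/n).$$

Dynamic methods such as RigL (Evci et al., 2020) alternate many sparse steps with occasional dense gradients. The sparse steps cannot replace the dense ones.

**Corollary 5.3 (Dynamic sparse training).** *Suppose that an $R$-round statistical pruner with $R\le T$ may also connect inputs at any time, and is given the exact joint law of the label and the inputs connected so far. Suppose that at most $s$ inputs are ever connected, including those in $I(M)$. Then $\mathrm{err}^*(M)\ge\frac{T-R}{2(T+1)}$ with probability at least $1-s/q-\Delta$.*

Choosing the parameters gives the separation.

**Corollary 5.4 (Exponential separation).** *Let $q\to\infty$ with $k,T=\Theta(\log q)$ and $n=\Theta(\log^6q)$, under Assumptions 4.1 and 4.2. With probability $1-o(1)$, magnitude pruning after training finds a winning ticket with $O(\log^8N)$ weights and zero error. Among pruners that keep $o(N/\log^6N)$ weights:*

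- *every local pruner with polynomial batch size has $\mathbb E\,\mathrm{err}^*\ge\frac12-o(1)$;*
- *every $R$-round statistical pruner with budget $o(\min\{B,q^{k-1}\})$ has $\mathbb E\,\mathrm{err}^*\ge\frac12(1-R/T)-o(1)$.*

**Remark 5.5.** Here $q^{k-1}$ is superpolynomial in $N$. One may also take $k$ and $T$ to be small powers of $q$. Then polynomially many rounds are necessary, even with a budget and batch size exponential in a power of $N$.

## 6 Failure at every constant density

The parity chain uses large batches, a small initialisation and a narrow range of step sizes. Its lower bound applies at densities below $1/n$. We now remove these restrictions, at the price of a different activation and a constant number of rounds.

### 6.1 Which active coordinates can be found?

Let $x$ be uniform on $\{\pm1\}^d$ and let $\mathbb E[y\mid x]=g(x_{i_1},\dots,x_{i_p})$. The function $g:\{\pm1\}^p\to[-1,1]$ is fixed, and the secret $(i_1,\dots,i_p)$ is a uniform tuple of distinct coordinates. For an integer $c\ge1$, set $A_0=\emptyset$ and
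$$A_r=A_{r-1}\cup\bigcup\big\{U\subseteq[p]:\ \hat g(U)\ne0,\ |U\setminus A_{r-1}|\le c\big\}.$$

**Proposition 6.1.** *Fix $g$, $c$ and $R$, and let $d\to\infty$.*

*(i) Some $R$-round statistical pruner with budget $O(d^c\log d)$ finds $\{i_l:l\in A_R\}$ with probability $1-o(1)$.*

*(ii) Consider any $R$-round statistical pruner with budget $o(\min\{B,d^{c+1}\})$. Up to $o(1)$ in total variation, its mask is conditionally independent of the secret given $(i_l)_{l\in A_R}$.*

This interpolates between the non-adaptive and fully adaptive characterisations of Joshi et al. (2024).

### 6.2 A separation with ordinary SGD

**Theorem 6.2 (No constant fraction can be pruned).** *Fix $\varepsilon\in(0,1/2)$ and integers $R,c\ge1$. Consider the single neuron $f(x)=\sigma(\theta^\top x)$ with $\sigma=\cos+\sin$, squared loss, and initialisation $\theta\sim\mathcal N(0,I_d/d)$. There are $p$, $g$ and $H_0$ such that the following hold for all large $d$.*

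*(i) Fix $H\ge H_0$. Run online SGD with batch size one and any step size $\eta=o(1/d)$ for $\lceil H/\eta\rceil$ steps. With probability $1-o(1)$, the error is at most $\varepsilon$. Magnitude pruning to $p$ weights, rewinding, and repeating the training again gives error at most $\varepsilon$ with probability $1-o(1)$.*

*(ii) Every $R$-round statistical pruner with budget at most $d^c$ and $B\ge d^{c+1}$ that keeps at most $(1-\varepsilon)d$ weights has $\mathbb E\,\mathrm{err}^*(M)\ge\frac12-\varepsilon$.*

**Remark 6.3.** Bounded i.i.d. inputs, finitely many active coordinates and constant density are the regime of Pham et al. (2026). Their approximation theorem assumes that the mask serves the coordinates on which the target depends. Proposition 6.1 identifies when a saliency score can favour those coordinates. The limit graphon alone cannot decide this, because cut distance is invariant under relabelling the inputs.

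## 7 Conclusion

We have shown that pruning at initialisation can be exponentially worse than pruning after training, even with unlimited computation. On the parity chain, attainable accuracy grows linearly with the time of pruning, magnitude pruning is optimal up to one step, and the ticket needs its original initialisation.

These are worst-case results on constructed tasks. They rule out a general-purpose PaI method in the two models of Section 3.2, but do not show that natural data contain long chains of this kind. It also remains open whether ReLU networks admit a separation at every constant density.

## Impact Statement

This work is theoretical. It shows that guarantees for early pruning require assumptions on the data beyond the existence of a winning ticket, which may help direct efforts to reduce training costs.

---

**Organisation of the Appendix.**

- Appendix A proves Lemma 3.3.
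- Appendix B proves Theorem 4.3.
- Appendix C proves the results of Section 5.
- Appendix D proves the results of Section 6.

## A Proof of Lemma 3.3

Compare the two joint laws of the secret, the batches, the pruner's internal randomness and the answers. The first three have the same law in both runs. Given these and the earlier answers, the next answer is Gaussian with variance $\tau^2$. Its mean is the batch average $\widehat{\mathcal D}\phi$ in the real run and $\mathcal D_r\phi$ in the idealised run. The chain rule gives
$$\mathrm{KL}(\text{idealised}\,\|\,\text{real})=\frac1{2\tau^2}\sum_{\text{queries}}\mathbb E_{\text{idealised}}\big(\widehat{\mathcal D}\phi-\mathcal D_r\phi\big)^2 .$$

In the idealised run, a query in round $r$ is a function of $S_{r-1}$ and of randomness independent of the secret and the batches. This is so whether or not $S_{r-1}$ was disclosed. Hence, given $S$ and $\phi$, the batch average has mean $\mathcal D\phi$ and variance at most $1/B$. The hypothesis gives $\mathbb E(\mathcal D\phi-\mathcal D_r\phi)^2\le\beta$. Each summand is therefore at most $\beta+1/B$, and Pinsker's inequality completes the proof. ∎

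## B Proof of Theorem 4.3

**High-level summary of the proof.** We write down a reference trajectory in which one level of secrets is added per step. Near this trajectory all ReLU gates and hinge indicators are known exactly. Errors therefore add up without being amplified.

Set $\nu=1/(L\Lambda^8)$ and $\omega=\eta\mu/(4K)$. The assumptions and (2) give
$$\kappa\le\nu/L,\qquad 20\le\omega\mu n\le50,\qquad 20/\Lambda\le\omega\le1,\qquad\eta\le\Lambda,\qquad\|x\|_1\le2L. \tag{3}$$
We write $(a^r,\theta^r)$ for the parameters after $r$ steps, with masked entries set to zero. We write $a_j=a_j^0$, and $\theta_j$ for the $j$-th column of $\theta$.

### B.1 The reference trajectory

Let $\zeta_j=\operatorname{sgn}a_j$ and $b_{jl}=\operatorname{sgn}\theta^0_{u_l,j}$. Define $\xi_j^t\in\{\pm1\}^k$ by
$$\xi^0_{jl}=\zeta_jb_{jl},\qquad\xi^t_{jl}=\zeta_j\,\chi_l(\xi_j^{t-1}).$$
The reference weights are
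$$\bar\theta_j^1=a_j\omega\Big(\frac{2L}\mu\sum_le_{u_l}+\sum_le_{v_l^{b_{jl}}}+\frac{e_\circ}{\Lambda L}\Big),\qquad\bar\theta_j^{r+1}=\bar\theta_j^r+|a_j|\,\omega\sum_l\xi^r_{jl}\,e_{i_{r,l}}\quad(1\le r\le T),$$
and $\bar\theta^r=\bar\theta^{T+1}$ for $r>T+1$.

**Lemma B.1 (Good initialisation).** *With probability $1-O(1/n)$ the following hold.*

*(a) For all $i,j$, we have $1/\Lambda\le|a_j|\le\Lambda$ and $|\theta^0_{ij}|\le\kappa\Lambda$. If $i$ is the anchor or a seed, then $|\theta^0_{ij}|\ge\kappa/\Lambda$.*

*(b) Both signs occur among the $\zeta_j$. Moreover $n/2\le\sum_ja_j^2\le2n$ and $\sum_ja_j^4\le4n$.*

*(c) For all $0\le t<T$, $l\in\mathbb Z_k$ and $z\in\{\pm1\}^k$,*
$$\Big|\sum_j\zeta_ja_j^2\,\sigma(\langle\xi_j^t,z\rangle)\Big|\le0.01\mu n,\qquad\sum_ja_j^2\,\chi_l(\xi_j^t)\chi_l(z)\,\mathbf 1\{\langle\xi_j^t,z\rangle>0\}\ge0.24\mu n .$$

*Proof.* Part (a) fails with probability at most $n(k+2)/\Lambda+2n(d+1)e^{-\Lambda^2/2}=O(1/n)$. In (b), all signs agree with probability $2^{1-n}$, and the sums are controlled by Chebyshev's inequality.

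For (c), the map $\xi\mapsto(\chi_l(\xi))_l$ is an endomorphism of the group $\{\pm1\}^k$. If $\xi$ lies in its kernel, then $\xi_l\xi_{l+1}=\prod_m\xi_m$ for all $l$. Multiplying over $l$ and using that $k$ is odd gives $\prod_m\xi_m=1$. All entries are then equal, so all equal $1$. The map is thus a bijection.

It follows that, for each $t$ and conditionally on $(|a_j|)_j$, the pairs $(\zeta_j,\xi_j^t)$ are i.i.d. and uniform on $\{\pm1\}^{k+1}$. The first sum has mean zero. By (2), the second has mean $\frac\mu2\sum_ja_j^2$. The $j$-th summand of either is at most $ka_j^2$ in absolute value.

Given the bounds on the sums in (b), Hoeffding's inequality bounds the probability of a deviation above $0.01\mu n$ by $2\exp(-\mu^2n/(8\cdot10^4k^2))$. There are $T(k+1)2^k$ events. For large $C_0$, their union has probability $\exp(-\Omega(n/k^5))$. This is $O(1/n)$ because $k^6\le n$. ∎

From now on the initialisation satisfies Lemma B.1.

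### B.2 Outputs and gradients near the trajectory

**Lemma B.2.** *Let $r\ge1$, and let $(a',\theta)$ satisfy $\|a'-a\|_\infty\le2\Lambda^4\nu$ and $\|\theta-\bar\theta^r\|_\infty\le3\Lambda^4\nu$, with entrywise norms.*

*(i) Every example of stage $t<r$ has $yf\ge2$. Every example of stage $t\ge r$ has $|f|<1$.*

*(ii) The negative population gradient in $\theta_j$ is $\frac{a'_j\mu}{4K}\sum_l\chi_l(\xi_j^{r-1})\,e_{i_{r,l}}$ if $r\le T$, and zero otherwise.*

*(iii) The population gradient in $a'_j$ is at most $\frac12\max_{t\ge r,\,l}|\theta_{i_{t,l},j}|$ in absolute value, and is zero if $r>T$.*

*(iv) Every entry of every single-example gradient is at most $2\Lambda L$ in absolute value.*

*Proof.* Let $\bar h_j=\langle\bar\theta_j^r,x\rangle$. By (3), $|h_j-\bar h_j|\le6\Lambda^{-4}$. Also $a'_j$ has the sign of $a_j$, and $|a_j|/2\le|a'_j|\le2\Lambda$.

*Stage 0.* Here $\bar h_j$ has the sign of $ya_j$ and $|\bar h_j|\ge2|a_j|\omega L^2$. Hence
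$$yf=\sum_{j:\,ya_j>0}|a'_j||h_j|\ge\frac{\omega L^2}{2\Lambda^2}\ge2 .$$

*Gates on type $(t,l)$ with $t\ge1$.* Here
$$\bar h_j=|a_j|\,\omega\Big(\frac{\zeta_j}\Lambda+\mathbf 1\{t\le r\}\langle\xi_j^{t-1},z_{t-1}\rangle+\frac12\mathbf 1\{t<r\}\,\xi^t_{jl}z_{t,l}\Big). \tag{4}$$
The inner product is an odd integer, so $|\bar h_j|\ge\omega\Lambda^{-2}>6\Lambda^{-4}$. Thus $h_j$ and $\bar h_j$ have the same sign. The gate $\sigma'(h_j)$ equals $\mathbf 1\{\langle\xi_j^{t-1},z_{t-1}\rangle>0\}$ if $t\le r$, and equals the constant $\mathbf 1\{\zeta_j>0\}$ if $t>r$. Moreover $|h_j|\le2k\Lambda$. Since stage 0 has zero gradient and $\|x\|_\infty\le L$, this proves (iv).

*Outputs.* Let $\tilde h_j$ be (4) without the term $\zeta_j/\Lambda$, and let $\tilde f=\sum_ja_j\sigma(\tilde h_j)$. Replacing $a'$ by $a$, then $h$ by $\bar h$, then $\bar h$ by $\tilde h$, we get
$$|f-\tilde f|\le4nk\Lambda^5\nu+6n\Lambda^{-3}+2n/\Lambda<0.1 .$$
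If $t>r$, then $\tilde f=0$. If $t=r$, Lemma B.1(c) gives $|\tilde f|\le0.01\,\omega\mu n\le0.5$. If $t<r$, we use $\zeta_j\xi^t_{jl}=\chi_l(\xi_j^{t-1})$ to write
$$y\tilde f=y\,\omega\sum_j\zeta_ja_j^2\,\sigma(\langle\xi_j^{t-1},z_{t-1}\rangle)+\frac\omega2\sum_ja_j^2\,\chi_l(\xi_j^{t-1})\chi_l(z_{t-1})\,\mathbf 1\{\langle\xi_j^{t-1},z_{t-1}\rangle>0\}.$$
By Lemma B.1(c), this is at least $0.11\,\omega\mu n\ge2.2$. This proves (i).

*Gradients.* By (i), only stages $t\ge r$ contribute. Type $(t,l)$ contributes $K^{-1}a'_j\,\mathbb E[y\sigma'(h_j)x]$ to the negative gradient in $\theta_j$.

For $t>r$ the gate is constant, and $\mathbb E[yx]=0$ because $y$ is a product of $k-1\ge2$ distinct signs. For $t=r$ the gate does not depend on $z_{r,l}$, so only coordinate $i_{r,l}$ survives. By (2), its value is $K^{-1}a'_j\cdot\frac12\cdot\frac\mu2\chi_l(\xi_j^{r-1})$. This proves (ii).

Finally, flipping $z_{t,l}$ negates $y$ and changes $h_j$ by $|\theta_{i_{t,l},j}|$. Thus $|\mathbb E[y\sigma(h_j)]|\le\frac12|\theta_{i_{t,l},j}|$ on type $(t,l)$, which proves (iii). ∎

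### B.3 SGD follows the trajectory

Call a step *accurate* if every entry of its mini-batch gradient is within $\nu$ of the population gradient.

**Lemma B.3.** *Let the mask contain the support of $\bar\theta^{T+1}$. With probability $1-O(1/n)$ over the batches, for all $1\le r\le\Lambda$,*
$$|a_j^r-a_j|\le2r\Lambda^3\nu,\qquad|\theta^r_{ij}-\bar\theta^r_{ij}|\le2r\Lambda\nu+2\Lambda^4\nu\,\mathbf 1\{\bar\theta^r_{ij}\ne0\}. \tag{5}$$
*In particular, Lemma B.2 applies to $(a^r,\theta^r)$.*

*Proof.* We first assume that all steps are accurate.

*First step.* Each example has one coordinate of magnitude $L$, which is the anchor or a seed. It contributes at least $L\kappa/\Lambda=2d\kappa\Lambda$ to $h_j$ in absolute value. All other coordinates together contribute at most $d\kappa\Lambda$. So the gate is $\mathbf 1\{y=b_{jl}\}$ on type $(0,l)$, and is the constant $\mathbf 1\{\theta^0_{\circ,j}>0\}$ on all other types. Also $|h_j|\le2\Lambda\nu$ and $|f|<1$.

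Stages $t\ge1$ therefore contribute nothing to the population gradient in $\theta_j$. Stage 0 gives the update
$$\frac{\eta a_j}{2K}\sum_l\Big(Le_{u_l}+\frac\mu2e_{v_l^{b_{jl}}}+\frac{\mu}{2k\Lambda L}e_\circ\Big)=\bar\theta_j^1 .$$
Hence $\|\theta^1-\bar\theta^1\|_\infty\le\kappa\Lambda+\eta\nu\le2\Lambda\nu$ and $|a_j^1-a_j|\le\eta(2\Lambda\nu+\nu)\le2\Lambda^3\nu$.

*Later steps.* Suppose that (5) holds at time $r$. By Lemma B.2(ii), the population update of $\theta_j$ is $(a_j^r/a_j)(\bar\theta_j^{r+1}-\bar\theta_j^r)$. It differs from the reference update only on the coordinates $i_{r,l}$, and there by at most $\omega|a_j^r-a_j|\le2\Lambda^4\nu$. These are exactly the entries whose reference value becomes non-zero. Sampling adds at most $\eta\nu\le\Lambda\nu$ to each entry.

The entries in Lemma B.2(iii) have reference value zero, so they are at most $2\Lambda^2\nu$. Thus $|a_j^{r+1}-a_j^r|\le\eta(\Lambda^2\nu+\nu)\le2\Lambda^3\nu$. This proves (5) at time $r+1$.

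*Accuracy.* As long as the earlier steps were accurate, single-example gradient entries are at most $2\Lambda L$. This holds at the first step by the bounds above, and later by Lemma B.2(iv). By Hoeffding's inequality, a given entry is inaccurate with conditional probability at most
$$2\exp\Big(-\frac{L^4\Lambda^{19}\nu^2}{8\Lambda^2L^2}\Big)=2e^{-\Lambda/8}.$$
A union bound over at most $\Lambda n(d+1)$ entries completes the proof. ∎

### B.4 Proof of parts (i)–(iii)

Part (i) follows from Lemma B.3 for the full mask and Lemma B.2(i) with $r=T+1$.

The matrix $\bar\theta^{R+1}$ has $n(k(R+2)+1)$ non-zero entries. Each has magnitude at least $\omega/(\Lambda^2L)\ge20/(\Lambda^3L)$, while $\|\theta^{R+1}-\bar\theta^{R+1}\|_\infty\le3/(\Lambda^4L)$. Magnitude pruning therefore selects exactly the support of $\bar\theta^{R+1}$.

The pruned weights still satisfy the hypothesis of Lemma B.2, so stages $0,\dots,R$ are classified correctly. On a type $(t,l)$ with $t>R$, the input $i_{t,l}$ is disconnected, so the error is exactly $1/2$. This proves (ii).

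In particular, $M^\star$ is the support of $\bar\theta^{T+1}$. Applying Lemma B.3 with this mask proves (iii).

### B.5 Proof of part (iv)

Let $a_j,\zeta_j,b'_{jl}$ now refer to the new initialisation. We keep $b_{jl}$ for the signs that define $M^\star$. Neuron $j$ retains the relay $v_l^{b_{jl}}$ and not the other one.

Let $J_j=\{l:b'_{jl}=b_{jl}\}$, which is a uniform subset of $\mathbb Z_k$. With probability at least $1-nk^22^{-k}$, we have $|J_j|\le k-3$ for all $j$. The variables $\zeta_j$, $(b_{jl})_l$ and $J_j$ are independent. The proof of Lemma B.1 therefore gives, with probability $1-O(1/n)$, parts (a) and (b) together with
$$\Big|\sum_j\zeta_ja_j^2\,\sigma\Big(\zeta_j\sum_{l\in J_j}b_{jl}z_l\Big)\Big|\le0.01\mu n\quad\text{for all }z\in\{\pm1\}^k. \tag{6}$$

The first step is as before, except that masked relays are not updated. It leads to the reference weights
$$\check\theta_j=a_j\omega\Big(\frac{2L}\mu\sum_le_{u_l}+\sum_{l\in J_j}e_{v_l^{b_{jl}}}+\frac{e_\circ}{\Lambda L}\Big).$$

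Consider parameters within the tolerances of Lemma B.2 around $(a,\check\theta)$. As in that lemma, stage 0 has margin at least 2, and stages $t\ge2$ have constant gates and $|f|<0.1$. On stage 1 the reference pre-activation is
$$a_j\omega\Big(\Lambda^{-1}+\sum_{l\in J_j}b_{jl}z_{0,l}\Big).$$
Its magnitude is at least $\omega\Lambda^{-2}$, so the gate depends only on $(z_{0,l})_{l\in J_j}$. By (6), $|f|<1$.

The label on type $(1,l)$ contains at least two signs on which this gate does not depend. One is $z_{1,l}$, and the other is among the $k-2$ factors of $\chi_l(z_0)$. Hence $\mathbb E[y\sigma'(h_j)x]=0$, and the first-layer population gradient vanishes. Parts (iii) and (iv) of Lemma B.2 hold with $r=1$, by the same proofs.

The induction of Lemma B.3 now gives (5) with the constant reference $\check\theta$, for all $r\le\Lambda$ and with probability $1-O(1/n)$.

On each type of stage $t\ge2$, the gates are constant, so $F=\operatorname{sgn}f$ is a linear threshold function of $Z$. The label is the parity of a set $U$ of $k-1$ signs. The function $F$ is monotone, in one direction or the other, in each variable. So for each $i\in U$,
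$$|\hat F(U)|\le\mathbb P(\text{flipping sign }i\text{ changes }F)=|\hat F(\{i\})| .$$
Parseval's identity gives $|\hat F(U)|\le(k-1)^{-1/2}$. The error on this type is $\frac12(1-\hat F(U))$, and these types have total mass $\frac{T-1}{T+1}$. ∎

## C Proofs of Results in Section 5

If $i_{t,l}\notin I(M)$, then on type $(t,l)$ the label is a fair sign independent of $x_{I(M)}$. Therefore
$$\mathrm{err}^*(M)\ge\frac1{2K}\,\#\{(t,l):t\ge1,\ i_{t,l}\notin I(M)\}. \tag{7}$$
We also use $Kq\ge d$, which holds because $q\ge4$.

### C.1 Proof of Theorem 5.1

Let $S_r$ consist of the secrets of levels $1,\dots,r$. Obtain $\mathcal D_r$ from $\mathcal D$ by replacing the labels of stages $t>r$ by independent fair signs. The input $x=x_{t,l}(Z)$ of type $(t,l)$ does not involve the secret, so $\mathcal D_r$ is determined by $S_r$.

For a fixed $\phi$, put $\psi_{t,l}(Z)=\frac12\big[\phi(x_{t,l}(Z),1)-\phi(x_{t,l}(Z),-1)\big]$. For $r\ge1$,
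$$\mathcal D\phi-\mathcal D_r\phi=\frac1K\sum_{t>r}\sum_l\hat\psi_{t,l}(U_{t,l}),\qquad U_{t,l}=\{i_{t,l}\}\cup\{i_{t-1,m}:m\ne l,l+1\}.$$
All $k-1$ elements of $U_{t,l}$ have level at least $r$. Given $S_{r-1}$, this set is therefore uniform over $q^{k-1}$ possibilities. By (1) and the Cauchy–Schwarz inequality, Lemma 3.3 applies with $\beta=q^{1-k}$.

In the idealised run, $I(M)$ is independent of the $k(T-R)$ secrets of level greater than $R$. It has at most $s$ elements, so in expectation it contains at most $s/q$ of them. By (7), the expectation of $\mathrm{err}^*$ in this run is at least $\frac{k(T-R)-s/q}{2K}$. Since $0\le\mathrm{err}^*\le\frac12$, passing to the real run costs at most $\Delta/2$. ∎

### C.2 Proof of Theorem 5.2

Condition on an initialisation satisfying Lemma B.1(a). By the first step of the proof of Lemma B.3, all pre-activations are non-zero and $|f|<1$ on every example. Near the initial parameters, the empirical loss is therefore
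$$1-\frac1B\sum_ja_j\Big\langle\theta_j,\sum_{(x,y)\text{ in the batch}}\mathbf 1\{\langle\theta_j^0,x\rangle>0\}\,yx\Big\rangle .$$
On stages $t\ge1$, the indicator does not depend on $x$. The anchor coordinate of $yx$ is $Ly$. Its other coordinates are linear functions of $yZ$ determined by the type.

On these stages $y=y(Z)$ is a product of an even number of entries of $Z$, so $y(-Z)=y(Z)$. The map $Z\mapsto y(Z)Z$ is thus an involution of the cube. Hence $yZ$ is uniform, whatever the secret is.

Let $W$ collect the pruner's randomness, the types, the stage-0 examples, and the vectors $yZ$ of the other examples. Then $W$ is independent of the secret. The mask is a function $M(W,Y)$, where $Y\in\{0,\dots,B\}$ counts the positive labels in stages $t\ge1$.

Fix $W$. For each possible value $m$ of $Y$, let $N_m$ be the number of secrets in $I(M(W,m))$. It is a sum of $kT$ independent Bernoulli variables, and $\mathbb EN_m\le s/q$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
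$$\mathbb EN_Y\le\mathbb E\max_mN_m\le\frac sq+\sqrt{\frac{kT\log(B+1)}2}.$$
Substitute this into (7). The excluded initialisations have probability $O(1/n)$. ∎

### C.3 Proofs of Corollaries 5.3 and 5.4

For Corollary 5.3, define a simulated algorithm that is told $S_r$ after round $r$. When $r$ rounds are complete, it computes the law of the label and the connected inputs from $\mathcal D_r$ instead of $\mathcal D$. Lemma 3.3 applies to this algorithm.

Let $E$ be the event that it connects a secret that has not yet been disclosed. Until $E$ occurs, the laws computed from $\mathcal D_r$ and $\mathcal D$ agree, by the observation preceding (7). The true and simulated algorithms can therefore be coupled to coincide outside $E$.

In the idealised run, each new input is chosen independently of the undisclosed secrets, so $\mathbb P(E)\le s/q$. In the real run of the simulated algorithm, $\mathbb P(E)\le s/q+\Delta$. Outside $E$, no secret of level greater than $R$ is connected, and (7) gives the claim.

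For Corollary 5.4, we have $N=nd$, $\log N=\Theta(\log q)$ and $K=\Theta(\log^2q)$. The ticket has $O(nkT)=O(\log^8N)$ weights. Under the stated conditions, $s/d$ tends to zero, as does $\log(B+1)/K$ for local pruners and $\Delta$ for statistical pruners. Apply Theorems 4.3, 5.1 and 5.2. ∎

## D Proofs of Results in Section 6

### D.1 Proof of Proposition 6.1

(i) In each round, query $y\prod_{i\in V}x_i$ for every set $V$ with at most $c$ elements outside the set found so far. Add the elements of $V$ if the answer exceeds, in absolute value, half of the smallest non-zero $|\hat g(U)|$. With exact answers, this finds $\{i_l:l\in A_r\}$ after round $r$, using $O(d^c)$ queries. Take $\tau^{-2}$ and $B$ to be large multiples of $\log d$. By a union bound over the queries of this exact run, all comparisons are correct with probability $1-o(1)$.

(ii) Let $S_r=(i_l)_{l\in A_r}$. Define $\mathcal D_r$ by averaging $g$ over its arguments outside $A_r$. With $\psi(x)=\frac12[\phi(x,1)-\phi(x,-1)]$,
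$$\mathcal D\phi-\mathcal D_r\phi=\sum_{U\not\subseteq A_r}\hat g(U)\,\hat\psi(\{i_l:l\in U\}).$$
Every non-zero term has $|U\setminus A_{r-1}|\ge c+1$. For large $d$ and given $S_{r-1}$, the argument of $\hat\psi$ is uniform over at least $\binom{d-p}{c+1}$ sets. By (1) and the Cauchy–Schwarz inequality, Lemma 3.3 applies with $\beta=2^p/\binom{d-p}{c+1}$. This gives $\Delta=o(1)$. ∎

### D.2 Proof of Theorem 6.2

Let $\delta=\varepsilon/15$, and choose $p>cR$ with $(1-\varepsilon)^{p-cR}\le\varepsilon/2$. Define
$$g(z)=\sum_{m=1}^p\lambda_m\,\sigma(\pi m/2)\,z_1\cdots z_m,\qquad\lambda_m=(1-\delta)\delta^{p-m}.$$
Since $\sigma(\pi m/2)=\pm1$, we have $|g|\le1$.

**Part (ii).** Here $A_R=\{1,\dots,cR\}$. By Proposition 6.1(ii), all other active coordinates are retained with probability at most $(1-\varepsilon)^{p-cR}+o(1)$. If one is missing, the term $m=p$ averages to zero. Then $|\mathbb E[y\mid x_{I(M)}]|\le\delta$, and so $\mathrm{err}^*\ge(1-\delta)/2$. For large $d$,
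$$\mathbb E\,\mathrm{err}^*\ge\frac{1-\delta}2\Big(1-\frac\varepsilon2\Big)-o(1)\ge\frac12-\varepsilon .$$

**Part (i), Step 1: the loss.** Write $\theta=(u,v)$, where $u_l=\theta_{i_l}$ and $v$ holds the inactive weights. For every set $V$ of coordinates,
$$\mathbb E\Big[e^{\mathrm i\theta^\top x}\prod_{i\in V}x_i\Big]=\mathrm i^{|V|}\prod_{i\in V}\sin\theta_i\prod_{i\notin V}\cos\theta_i .$$
Also $\mathbb Ef^2=1+\mathbb E\sin(2\theta^\top x)=1$. Hence $\frac12\mathbb E(f-y)^2=1-F(\theta)$, where $F(\theta)=\mathbb E[yf]=G(u)\Pi(v)$ and
$$\Pi(v)=\prod_i\cos v_i,\qquad G=\sum_{m=1}^pG_m,\qquad G_m(u)=\lambda_m\prod_{l\le m}\sin u_l\prod_{l>m}\cos u_l .$$
The classification error is at most $2(1-F)$.

**Step 2: critical points.** Let $u\in[0,\pi/2]^p$ be a critical point of $G$ with $G(u)>0$. We show that $G(u)\ge1-5\delta$ and that $\cos^2u_l\le2\delta$ for all $l$.

As a function of $u_l$, we have $G=\alpha_l\sin u_l+\gamma_l\cos u_l$ with $\alpha_l,\gamma_l\ge0$. Criticality gives $(\alpha_l,\gamma_l)=G\cdot(\sin u_l,\cos u_l)$, and so
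$$\sum_{m\ge l}G_m=G\sin^2u_l,\qquad\sum_{m<l}G_m=G\cos^2u_l. \tag{8}$$

Suppose that $G_m>0$. If $m<p$, then $\alpha_{m+1}>0$, so $\sin u_{m+1}>0$ and $G_{m+1}>0$. If $m>1$, then $\gamma_m>0$, so $\cos u_m>0$ and $G_{m-1}>0$. Thus all $G_m$ are positive.

For $l\ge2$ we have $G_l/G_{l-1}=\delta^{-1}\tan u_l$, and (8) gives $\tan^2u_l\ge G_l/\sum_{m<l}G_m$. Together these yield
$$G_l\ge\frac{G_{l-1}^2}{\delta^2\sum_{m<l}G_m}.$$
Since $\delta\le\frac12$, induction on $l$ gives $\sum_{m<l}G_m\le2G_{l-1}$ and $G_l\ge G_{l-1}/\delta$. By (8), $\cos^2u_l\le2\delta^{p-l+1}$. Therefore
$$G\ge G_p\ge(1-\delta)\Big(1-\sum_l\cos^2u_l\Big)\ge1-5\delta .$$

**Step 3: gradient flow.** Let $w(t)$ solve $\dot w=\nabla G(w)$ with $w(0)=0$. It stays in $[0,\pi/2]^p$, because $\partial_lG=\alpha_l\ge0$ on the face $u_l=0$ and $\partial_lG=-\gamma_l\le0$ on the face $u_l=\pi/2$. We have $G(0)=0$ and $\partial_1G(0)=\lambda_1>0$, so all limit points of $w$ are critical points with $G>0$. By Step 2, there is a time, independent of $d$, after which $G(w)\ge1-6\delta$ and $\min_lw_l\ge\pi/4$.

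With probability $1-o(1)$, the initial weights satisfy $\|\theta^0\|_\infty\le d^{-1/3}$ and $\|\theta^0\|_2^2\le2$. Consider the flow $\dot\theta=\nabla F(\theta)$ started at $(0,v^0)$:
$$\dot u=\Pi(v)\nabla G(u),\qquad\dot v_i=-F\tan v_i .$$
The value $F$ increases from zero, so each $|v_i|$ is non-increasing. Consequently $\Pi(v)\ge e^{-\|v\|_2^2}\ge e^{-2}$, and $u$ follows $w$ at speed at least $e^{-2}$. Once $G(u)\ge1-6\delta$, the norm $\|v\|_2$ decays exponentially at a rate independent of $d$.

Hence there is $H_0$, independent of $d$, such that at all later times
$$F\ge1-7\delta,\qquad\min_lu_l\ge\pi/4,\qquad\|v\|_\infty\le d^{-1/3}. \tag{9}$$

**Step 4: SGD.** Since $|\sigma'|,|\sigma''|\le\sqrt2$ and $\mathbb Exx^\top=I_d$, the gradient $\nabla F$ has norm at most $\sqrt2$ and is $\sqrt2$-Lipschitz. Single-example gradients have norm at most $4\sqrt d$. By Doob's inequality, the largest accumulated martingale error over $\lceil H/\eta\rceil$ steps has second moment $O(\eta Hd)=o(1)$.

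The accumulated discretisation error is $O(\eta H)$, and $\|u^0\|_2=o(1)$. The discrete Grönwall inequality multiplies these errors by at most $e^{\sqrt2(H+1)}$. With probability $1-o(1)$, the final iterate is therefore within Euclidean distance $o(1)$ of a point satisfying (9).

Its error is at most $14\delta+o(1)\le\varepsilon$, and its $p$ largest weights are exactly the active ones. The rewound subnetwork is covered by the same argument with $v\equiv0$. ∎
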